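# A Short Proof of the Convergence of a Distributed Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the almost sure convergence theorem of Bianchi, Fort and Hachem for stochastic approximation with random gossip. The proof has two parts. First, a single inequality controls both the disagreement between the nodes and the noise in their average. Second, a small bump added to the Lyapunov function locates the limit points of that average. The only probabilistic result invoked is Doob's convergence theorem. Constant and vanishing communication rates are treated together, under weaker hypotheses than the original ones. The same inequality also yields the stability criterion of these authors.

## I. Introduction

Stochastic approximation looks for a zero of a vector field by taking small steps along noisy evaluations of it. In the distributed version, each of $N$ nodes holds an estimate $\theta_{n,i}\in\mathbb R^d$ and alternates two operations.

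`[Local step]` Given an observation $Y_{n,i}$ and a deterministic step size $\gamma_n>0$, node $i$ forms
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}.$$

`[Gossip step]` The results are mixed by a random stochastic matrix $W_n=[w_n(i,j)]$:
$$\theta_{n,i}=\sum_{j=1}^N w_n(i,j)\,\tilde\theta_{n,j}.$$

The main theorem of Bianchi, Fort and Hachem [1, Theorem 1] concerns matrices whose columns sum to one only in expectation. It says that if the iterates are bounded, then almost surely the nodes reach agreement and their average converges to a connected component of the set where a Lyapunov function is stationary along the mean field. Their Theorem 2 extends this to networks that communicate less and less often.

**Contributions.**

- We prove both theorems by one self-contained argument. It needs no rate for the disagreement, no summation of bias terms, no limiting differential equation and no general theorem on stochastic approximation.
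- The hypotheses on step sizes and communication rates reduce to $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2/\lambda_n<\infty$, where $\lambda_n$ is the spectral gap at time $n$. For polynomial sequences, this doubles the admissible decay exponent of $\lambda_n$.
- We deduce the stability criterion [1, Theorem 3] in a few more lines.

The second order analysis of [1, Section IV] is a separate subject and is not revisited.

**Position w.r.t. existing works.** The proof in [1] first derives an $L^2$ rate for the disagreement from a nonlinear recursive inequality. It uses this rate to sum a bias series and a martingale series, and it concludes by citing Theorems 2.2 and 2.3 of Andrieu, Moulines and Priouret [2]. Morral, Bianchi and Fort [3] treat a wider class of matrices, which is not covered here. They also start from a rate and finish with an external convergence theorem.

Lemma 1 below makes the rate unnecessary. Its ingredients come from noiseless averaging. Convexity inequalities for random stochastic matrices are used by Touri and Nedić [4], and Frasca and Hendrickx [5] bound the drift of the average by the loss of disagreement. The passage from such an inequality to a supermartingale is the device of Robbins and Siegmund [6]. A summability condition of the same form as ours appears in convex optimization over noisy links [7].

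In the deterministic part, absorbing the tail of the noise into the iterate and studying level crossings of the Lyapunov function are classical ideas, see [2], [8]. So is the connectedness argument, usually attributed to Ostrowski. The usual proofs also follow the iterates over windows of time, either directly or through solutions of a differential equation or inclusion; see [2], [9] and [10, Section 3]. We replace this stage by applying a one-step crossing argument twice, to the Lyapunov function and to a perturbation of it. We have not seen this shortcut in the stochastic approximation literature.

Section II describes the model and Section III states the results. All lemmas and their proofs are in the appendix.

## II. The model and the basic assumptions

Stack the estimates and the observations into vectors $\boldsymbol\theta_n,\boldsymbol Y_n\in\mathbb R^{dN}$, so that
$$\boldsymbol\theta_n=(W_n\otimes I_d)(\boldsymbol\theta_{n-1}+\gamma_n\boldsymbol Y_n).\tag{1}$$
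Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector and $|\cdot|$ the Euclidean norm. For $\boldsymbol v\in\mathbb R^{dN}$ with blocks $v_1,\dots,v_N$, write
$$\langle\boldsymbol v\rangle=\frac1N\sum_i v_i,\qquad \boldsymbol v_\perp=\boldsymbol v-\mathbf 1\otimes\langle\boldsymbol v\rangle .$$
By orthogonality, $|\boldsymbol v|^2=N|\langle\boldsymbol v\rangle|^2+|\boldsymbol v_\perp|^2$. The disagreement at time $n$ is $\boldsymbol\theta_{\perp,n}=(\boldsymbol\theta_n)_\perp$.

### A. Observation and network models

Let $(\mathcal F_n)_{n\ge0}$ be a filtration and $(\mu_{\boldsymbol\theta})$ a probability kernel on $\mathbb R^{dN}$. The initial state $\boldsymbol\theta_0$ is $\mathcal F_0$-measurable and need not be integrable.

**Assumption 1.** For every $n\ge1$:

a) $W_n$ has nonnegative entries, $W_n\mathbf 1=\mathbf 1$ and $\mathbf 1^T\mathbb E W_n=\mathbf 1^T$.

b) $(W_n,\boldsymbol Y_n)$ is $\mathcal F_n$-measurable. Its conditional law given $\mathcal F_{n-1}$ is the product of the law of $W_n$ and $\mu_{\boldsymbol\theta_{n-1}}$.

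This is Assumption 1a–b of [1]. Let $\rho_n$ be the spectral norm of $\mathbb E[W_n^T(I_N-\mathbf 1\mathbf 1^T/N)W_n]$, and put $\lambda_n=1-\rho_n$.

**Assumption 2.** There is an $n_0$ such that $\lambda_n>0$ for $n>n_0$, and
$$\sum_n\gamma_n=\infty,\qquad\sum_{n>n_0}\frac{\gamma_n^2}{\lambda_n}<\infty.$$

### B. Illustration: two communication regimes

Both regimes studied in [1] assume $\sum_n\gamma_n=\infty$, and both satisfy Assumption 2.

*1) Constant rate.* In [1, Theorem 1], the $W_n$ are identically distributed with $\rho_1<1$, $\sum_n\gamma_n^2<\infty$, and $\gamma_n/\gamma_{n-1}\to1$. Here $\lambda_n$ is a positive constant, so Assumption 2 holds. The ratio condition is not needed.

*2) Vanishing rate.* In [1, Theorem 2], there is an $\alpha>1/2$ with
$$n^\alpha\gamma_n\to0,\qquad n^{1+\alpha}\gamma_n\to\infty,\qquad\liminf_n\frac{\lambda_n}{n^\alpha\gamma_n}>0.\tag{2}$$
The first and third conditions give $\gamma_n^2/\lambda_n=O(\gamma_nn^{-\alpha})=o(n^{-2\alpha})$, which is summable.

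## III. Convergence results

### A. Assumptions on the distributions $\mu_{\boldsymbol\theta}$

Define
$$\sigma^2(\boldsymbol\theta)=\int|\boldsymbol y|^2\mu_{\boldsymbol\theta}(d\boldsymbol y),\qquad H(\boldsymbol\theta)=\int\langle\boldsymbol y\rangle\,\mu_{\boldsymbol\theta}(d\boldsymbol y),\qquad h(x)=H(\mathbf 1\otimes x).$$

**Assumption 3.** The function $\sigma^2$ is bounded on bounded sets. The function $H:\mathbb R^{dN}\to\mathbb R^d$ is continuous at every point of the form $\mathbf 1\otimes x$.

In particular, the mean field $h$ is continuous.

**Assumption 4.** There is a $C^1$ function $V:\mathbb R^d\to\mathbb R$ such that $\nabla V^Th\le0$ and $V(\mathcal L)$ has empty interior, where
$$\mathcal L=\{x:\nabla V(x)^Th(x)=0\}.$$

These assumptions follow from Assumptions 3 and 4 of [1]. Those include our conditions on $V$ and $\sigma^2$, the continuity of $h$, and the bound $|H(\boldsymbol\theta)-h(\langle\boldsymbol\theta\rangle)|\le C_M|\boldsymbol\theta_\perp|$ for $|\boldsymbol\theta|\le M$. Taking $M>|\mathbf 1\otimes x|$, we get
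$$|H(\boldsymbol\theta)-h(x)|\le C_M|\boldsymbol\theta_\perp|+|h(\langle\boldsymbol\theta\rangle)-h(x)|\longrightarrow0\quad\text{as }\boldsymbol\theta\to\mathbf 1\otimes x.$$

### B. Almost sure convergence

**Theorem 1.** *Under Assumptions 1–4, the following hold almost surely on the event $\{\sup_n|\boldsymbol\theta_n|<\infty\}$:*

*a) $\boldsymbol\theta_{\perp,n}\to0$;*

*b) the distance from $\langle\boldsymbol\theta_n\rangle$ to some (random) connected component of $\mathcal L$ tends to zero, and hence so does its distance to $\mathcal L$.*

The proof is in Appendix B. By Sections II-B and III-A, Theorem 1 contains Theorems 1 and 2 of [1], where the event above is assumed to have probability one.

### C. Case of a vanishing communication rate

Take $\gamma_n\asymp n^{-\xi}$ and $\lambda_n\asymp n^{-\eta}$, with $1/2<\xi\le1$ and $\eta\ge0$. Condition (2) requires $\eta<\xi-1/2$. Assumption 2 only requires $\eta<2\xi-1$.

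For a more extreme example, let $\gamma_n=1/n$ and $N\ge2$. Suppose that a fixed gossip scheme with gap $\lambda>0$ is run at time $n$ with probability $p_n$, independently of everything else, and that $W_n=I_N$ otherwise. Then $\lambda_n=\lambda p_n$, and Theorem 1 allows $p_n\sim(\log n)^2/n$. The expected number of gossip rounds up to time $n$ is then $O((\log n)^3)$, whereas (2) forces it to grow faster than $\sqrt n$.

### D. Stability

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $V:\mathbb R^d\to[0,\infty)$ have compact sublevel sets and a Lipschitz gradient, with $\nabla V^Th\le0$. Suppose that for some $C$ and all $\boldsymbol\theta$,*
$$\sigma^2(\boldsymbol\theta)\le C\big(1+V(\langle\boldsymbol\theta\rangle)+|\boldsymbol\theta_\perp|^2\big),\qquad|H(\boldsymbol\theta)-h(\langle\boldsymbol\theta\rangle)|\le C|\boldsymbol\theta_\perp|.\tag{3}$$
*Then $\sup_n|\boldsymbol\theta_n|<\infty$ almost surely.*

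This contains [1, Theorem 3] in both regimes. It is proved in Appendix C and is not used for Theorem 1.

## Appendix

### A. Notations

No moment of the initial state is assumed, so we may restart the algorithm at time $n_0$. We therefore take $0<\lambda_n\le1$ for all $n\ge1$. Put
$$x_n=\langle\boldsymbol\theta_n\rangle,\qquad\Delta_n=x_n-x_{n-1},\qquad\varepsilon_n=\frac{\gamma_n^2}{\lambda_n},\qquad R_n=N|\Delta_n|^2+\frac{\lambda_n}2|\boldsymbol\theta_{\perp,n-1}|^2.$$
Since $\gamma_n^2\le\varepsilon_n$ and $2\gamma_n\le\lambda_n+\varepsilon_n$, Assumption 2 gives
$$\gamma_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{4}$$

Write $\mathbb E_{n-1}=\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$. The conditional expectations below are well defined by restriction to the events $\{|\boldsymbol\theta_{n-1}|+\sigma^2(\boldsymbol\theta_{n-1})\le M\}$.

We use Doob's theorem in the following form: a nonnegative supermartingale, or a martingale bounded in $L^2$, converges almost surely to a finite limit.

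### B. Proof of Theorem 1

Lemma 1 is the one-step inequality. Lemma 2 uses it to remove the randomness, and Lemma 3 treats the resulting deterministic recursion.

**Lemma 1.** *Under Assumption 1, if $\sigma^2$ is finite, then $\mathbb E_{n-1}\Delta_n=\gamma_nH(\boldsymbol\theta_{n-1})$ and*
$$\mathbb E_{n-1}\big[2|\boldsymbol\theta_{\perp,n}|^2+R_n\big]\le2|\boldsymbol\theta_{\perp,n-1}|^2+8\varepsilon_n\sigma^2(\boldsymbol\theta_{n-1}).\tag{5}$$

*Proof.* Let $\mathcal W=W_n\otimes I_d$. For a deterministic vector $\boldsymbol v$,
$$\mathbb E\langle\mathcal W\boldsymbol v\rangle=\langle\boldsymbol v\rangle,\qquad\mathbb E|(\mathcal W\boldsymbol v)_\perp|^2\le(1-\lambda_n)|\boldsymbol v|^2,\qquad\mathbb E|\mathcal W\boldsymbol v|^2\le|\boldsymbol v|^2.\tag{6}$$
The first relation holds because the columns of $\mathbb EW_n$ sum to one. The second follows from the definition of $\lambda_n$. For the third, convexity in each row gives $|\mathcal W\boldsymbol v|^2\le\sum_{i,j}w_n(i,j)|v_j|^2$, whose expectation is $|\boldsymbol v|^2$.

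By Assumption 1b, we may apply (6), conditionally on $\mathcal F_{n-1}$ and $\boldsymbol Y_n$, to
$$\boldsymbol v=\boldsymbol\theta_{\perp,n-1}+\gamma_n\boldsymbol Y_n.$$
Since $W_n\mathbf 1=\mathbf 1$, equation (1) reads $\mathcal W\boldsymbol v=\boldsymbol\theta_n-\mathbf 1\otimes x_{n-1}$. Hence $\langle\mathcal W\boldsymbol v\rangle=\Delta_n$ and $(\mathcal W\boldsymbol v)_\perp=\boldsymbol\theta_{\perp,n}$. The first relation in (6) gives the formula for $\mathbb E_{n-1}\Delta_n$. Adding the other two gives
$$\mathbb E_{n-1}\big[2|\boldsymbol\theta_{\perp,n}|^2+N|\Delta_n|^2\big]\le(2-\lambda_n)\,\mathbb E_{n-1}|\boldsymbol v|^2.$$
Finally, the inequality $|a+b|^2\le(1+t)|a|^2+(1+1/t)|b|^2$ with $t=\lambda_n/4$ yields
$$(2-\lambda_n)|\boldsymbol v|^2\le\Big(2-\frac{\lambda_n}2\Big)|\boldsymbol\theta_{\perp,n-1}|^2+8\varepsilon_n|\boldsymbol Y_n|^2.$$
This proves (5). ∎

**Lemma 2.** *Under Assumptions 1–3, almost surely on $\{\sup_n|\boldsymbol\theta_n|<\infty\}$, there is a sequence $(z_n)$ in $\mathbb R^d$ such that*
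$$\boldsymbol\theta_n-\mathbf 1\otimes z_n\to0,\qquad z_n=z_{n-1}+\gamma_nH(\boldsymbol\theta_{n-1}).$$

*Proof.* It suffices to work on $\Omega_M=\{\sup_n|\boldsymbol\theta_n|\le M\}$ for each positive integer $M$. Let $\chi_n$ be the indicator of $\{\max_{k\le n}|\boldsymbol\theta_k|\le M\}$, and let $K=\sup_{|\boldsymbol\theta|\le M}\sigma^2(\boldsymbol\theta)$. By (5) and $\chi_n\le\chi_{n-1}$,
$$S_n=2\chi_n|\boldsymbol\theta_{\perp,n}|^2+\sum_{k=1}^n\chi_{k-1}R_k+8K\sum_{k>n}\varepsilon_k$$
is a nonnegative supermartingale, and $S_0$ is bounded. So $S_n$ converges almost surely, and
$$\sum_k\mathbb E[\chi_{k-1}R_k]\le\mathbb ES_0<\infty.\tag{7}$$
Thus, almost surely on $\Omega_M$, the sequence $|\boldsymbol\theta_{\perp,n}|^2$ has a limit and $\sum_n\lambda_n|\boldsymbol\theta_{\perp,n-1}|^2<\infty$. By (4), the limit is zero.

Let $e_n=\Delta_n-\gamma_nH(\boldsymbol\theta_{n-1})$. By Lemma 1, the $\chi_{n-1}e_n$ are martingale increments with $\mathbb E|\chi_{n-1}e_n|^2\le\mathbb E[\chi_{n-1}|\Delta_n|^2]$. These bounds are summable by (7), so $\sum_ne_n$ converges almost surely on $\Omega_M$. The sequence $z_n=x_n+\sum_{k>n}e_k$ has both required properties. ∎

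**Lemma 3.** *Let $h$ be continuous and let $V$ satisfy Assumption 4. Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. If $(z_n)$ is bounded and*
$$z_n=z_{n-1}+\gamma_n\big(h(z_{n-1})+r_n\big),\qquad r_n\to0,$$
*then the set $\Lambda$ of its limit points is a connected subset of $\mathcal L$.*

*Proof.* Note first that $z_n-z_{n-1}\to0$.

*Step 1: $V(z_n)$ converges.* Suppose that $\liminf V(z_n)<c<\limsup V(z_n)$. Then $V(z_{n-1})\le c<V(z_n)$ for infinitely many $n$. For each such $n$, the mean value theorem gives a point $u_n$ of the segment $[z_{n-1},z_n]$ with
$$\nabla V(u_n)^T\big(h(z_{n-1})+r_n\big)>0.$$
Along a subsequence of these indices, $z_{n-1}$, $z_n$ and $u_n$ tend to a common point $p$. It satisfies $V(p)=c$ and $\nabla V(p)^Th(p)\ge0$, so $c\in V(\mathcal L)$. The open interval between the lower and upper limits is therefore contained in $V(\mathcal L)$, and must be empty.

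*Step 2: $\Lambda\subset\mathcal L$.* Suppose that $p\in\Lambda\setminus\mathcal L$. Choose a closed ball $B$, with center $p$ and radius $\delta>0$, on which $\nabla V^Th<0$. Consider the $C^1$ function
$$\psi(x)=\big(\max\{0,\ \delta^2-|x-p|^2\}\big)^2.$$
Since $B$ is compact, $U=V+t\psi$ satisfies $\nabla U^Th<0$ on $B$ for some small $t>0$. Outside $B$ we have $U=V$. So $U$ also satisfies Assumption 4, with the same set $\mathcal L$ and with $U(\mathcal L)=V(\mathcal L)$.

By Step 1, both $U(z_n)$ and $V(z_n)$ converge, and hence so does $\psi(z_n)$. Since $p$ is a limit point, the limit is $\psi(p)=\delta^4$, which forces $z_n\to p$. But then
$$h(p)^T(z_n-z_{n-1})=\gamma_n\big(|h(p)|^2+o(1)\big),$$
and $h(p)\ne0$ because $p\notin\mathcal L$. Summing gives $h(p)^Tz_n\to\infty$, which contradicts boundedness.

*Step 3: $\Lambda$ is connected.* Otherwise $\Lambda$ is the union of two nonempty compact sets $A$ and $A'$ at distance $2a>0$ from each other. Then $\operatorname{dist}(z_{n-1},A)\le a<\operatorname{dist}(z_n,A)$ infinitely often. This produces a limit point at distance exactly $a$ from $A$, which lies in neither $A$ nor $A'$. ∎

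*Proof of Theorem 1.* Fix a bounded trajectory for which the conclusion of Lemma 2 holds. Then $(z_n)$ is bounded, $x_n-z_n\to0$ and $\boldsymbol\theta_{\perp,n}\to0$. This proves a).

Along any subsequence on which $z_n$ tends to a point $p$, both $H(\boldsymbol\theta_n)$ and $h(z_n)$ tend to $h(p)$, by Assumption 3. Since $(z_n)$ is bounded, it follows that $r_n=H(\boldsymbol\theta_{n-1})-h(z_{n-1})\to0$.

By Lemma 3, the common limit set $\Lambda$ of $(z_n)$ and $(x_n)$ lies in one connected component of $\mathcal L$. The distance from a bounded sequence to its limit set tends to zero, which proves b). ∎

### C. Proof of Theorem 2

Let $\kappa\ge1$ be a Lipschitz constant of $\nabla V$. Then
$$V(x+u)\le V(x)+\nabla V(x)^Tu+\frac\kappa2|u|^2.\tag{8}$$
Taking $u=-\nabla V(x)/\kappa$ and using $V\ge0$ gives $|\nabla V|^2\le2\kappa V$. Together with $\nabla V^Th\le0$ and (3), this yields
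$$\gamma_n\nabla V(x_{n-1})^TH(\boldsymbol\theta_{n-1})\le C\gamma_n\sqrt{2\kappa V(x_{n-1})}\,|\boldsymbol\theta_{\perp,n-1}|\le C^2\varepsilon_nV(x_{n-1})+\frac{\kappa\lambda_n}2|\boldsymbol\theta_{\perp,n-1}|^2.$$
Now apply (8) with $x=x_{n-1}$ and $u=\Delta_n$, and use the formula for $\mathbb E_{n-1}\Delta_n$:
$$\mathbb E_{n-1}V(x_n)\le(1+C^2\varepsilon_n)V(x_{n-1})+\kappa\,\mathbb E_{n-1}R_n.$$
Adding $\kappa$ times (5) cancels the last term, which is finite. By the first bound in (3), the quantity $T_n=1+V(x_n)+2\kappa|\boldsymbol\theta_{\perp,n}|^2$ therefore satisfies
$$\mathbb E_{n-1}T_n\le(1+C'\varepsilon_n)\,T_{n-1},\qquad C'=C^2+8\kappa C.$$
For each $M$, the process $1_{\{T_0\le M\}}\,T_n/\prod_{k\le n}(1+C'\varepsilon_k)$ is thus a nonnegative supermartingale, and it converges almost surely. The product is bounded because $\sum_k\varepsilon_k<\infty$. Hence $\sup_nT_n<\infty$ almost surely. Since $V$ has compact sublevel sets, both $(x_n)$ and $(\boldsymbol\theta_{\perp,n})$ are bounded. ∎
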